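# Support changes of unrestricted ℓ₁₋₂-minimization and other concave models under Gaussian perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

The unrestricted ℓ₁₋₂-minimization model is nonconvex, so its global minimizer may jump as the parameter $\lambda$ varies. This paper bounds how often an index enters or leaves the support of the global minimizer. The $m\times n$ matrix ($n\ge m$) and the measurement are normalized, and both are perturbed by Gaussian noise of standard deviation $\sigma\le m^{-1/2}$. The penalty is any nonnegative lower semicontinuous function that vanishes at $0$ and is concave on each orthant. We prove that the expected number of changes for $\lambda_1<\lambda<\lambda_2$, counted while the residual is at least $\epsilon\le1$, is
$$O\big(m\sigma^{-1}\log n\,\log(2\lambda_2/(\lambda_1\epsilon))\big).$$
No restricted isometry or restricted convexity is assumed. For ℓ₁₋₂ and any fixed confidence level, the support becomes constant at an explicit, exponentially large $\lambda$, and the whole path has $O(m^2/\sigma)$ changes up to logarithms. For $\sigma=m^{-1/2}$ and $n$ a large fixed power of $m$, the ℓ₀ penalty attains the first bound up to logarithms.

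**Keywords:** compressed sensing, ℓ₁₋₂-minimization, concave penalty, solution path, smoothed analysis

## 1 Introduction

Compressed sensing looks for a sparse vector $x$ that explains a measurement $y\approx Ax$, where $A\in\mathbb R^{m\times n}$. Minimizing $\|x\|_0$ is NP-hard, and the usual convex substitute is $\|x\|_1$ [1]. The difference $\|x\|_1-\|x\|_2$ often performs better in experiments [2]. It is normally used in the unrestricted model
$$\min_{x\in\mathbb R^n}\ \|x\|_1-\|x\|_2+\frac\lambda2\|Ax-y\|_2^2,\tag{1}$$
which is a special case of
$$\min_{x\in\mathbb R^n}\ R(x)+\frac\lambda2\|Ax-y\|_2^2.\tag{2}$$

Error estimates for (1) at a fixed $\lambda$ are given in [3, 4]. Xie [3] also tested several values of $\lambda$ and observed that recovery first improves and then saturates. Such tests raise the question of how many different supports the model can select as $\lambda$ varies.

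For $R=\|\cdot\|_1$, this is the question of the complexity of the Lasso path [5]. Mairal and Yu [6] showed that it is exponential in the worst case. Li and Singer [7] proved a polynomial bound in the smoothed model of Spielman and Teng [8], where Gaussian noise of standard deviation $\sigma$ is added to the entries of $A$. Sharma [9, Theorem 5.9] obtained a bound in expectation, with dependence $n^{5/2}\sigma^{-2}$ in our notation. These two results assume $m\ge n$, keep $y$ fixed and count the whole path. They concern a convex problem whose path is continuous and piecewise linear in $1/\lambda$.

Nonconvex models lack this structure. Problem (1) is NP-hard [10], and paths of global minimizers can be discontinuous, as is known for ℓ_p penalties [11]. One jump can exchange many indices, and the first-order conditions do not detect it. The path methods in [11, 12] follow critical points instead. For discrete problems with a random linear objective, the expected number of Pareto optima is polynomial [13], but that argument uses a fixed gap between the values of a variable. Here the nonzero coefficients can be arbitrarily small. We know of no earlier polynomial bound for the global path of (1).

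This paper has three contributions.

(i) For normalized data with both $A$ and $y$ perturbed, we prove the bound stated in the abstract for every admissible concave penalty, with an absolute constant (Theorem 1).

(ii) For model (1) with the same data, we prove that the support saturates and we bound the whole path $0<\lambda<\infty$ in probability (Theorem 2).

(iii) For Gaussian matrices with $n=m^{100}$ and a pure noise measurement, we show that the ℓ₀ model makes at least $cm^{3/2}$ changes. So Theorem 1 is optimal up to logarithms at $\sigma=m^{-1/2}$ (Theorem 3).

As in [7, 9], we use the randomness of a column after conditioning on other columns. For any penalty, the values of a column that put it in the support form a union of balls. Concavity and the Hardy–Littlewood maximal inequality control how fast this union shrinks as $\lambda$ grows. Large jumps are counted separately, using the Hessian of the optimal value.

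## 2 Preliminary

We assume $n\ge m\ge2$. We write $\|\cdot\|$ for the Euclidean or operator norm, $a_j$ for the columns of $A$, and $A_S$ for the submatrix with columns in $S$. The letters $C,c$ denote positive absolute constants.

**Definition 1.** A penalty $R:\mathbb R^n\to[0,\infty)$ is *admissible* if it is lower semicontinuous, $R(0)=0$, and $R$ is concave on each closed orthant.

Examples are $\|x\|_1-\alpha\|x\|_2$ for $0\le\alpha\le1$, $\|x\|_0$, $\|x\|_p^p$ for $0<p\le1$, and the capped ℓ₁, log-sum, SCAD and MCP penalties with fixed shape parameters. Symmetric penalties of this kind are studied in [14].

**Definition 2.** Let $0<\sigma\le m^{-1/2}$. The data are *$\sigma$-perturbed* if
$$A=\bar A+\sigma G,\qquad y=Ax_0+\bar y+\sigma g_0.$$
Here $g_0$ and the columns $g_j$ of $G$ are independent standard Gaussian vectors. The deterministic quantities satisfy $\|\bar a_j\|\le1$, $\|x_0\|\le1$ and $\|\bar Ax_0+\bar y\|\le1$.

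Put $\tau=1/\lambda$ and
$$f_\tau(x)=\tau R(x)+\tfrac12\|y-Ax\|^2,\qquad \varphi(\tau)=\inf_x f_\tau(x),\qquad \varphi_j(\tau)=\inf_{x_j=0}f_\tau(x).$$
The functions $\varphi$ and $\varphi_j$ are finite and concave on $(0,\infty)$. Let
$$S(\lambda)=\{j:\varphi(\tau)<\varphi_j(\tau)\}.$$
With $y$ and the other columns fixed, let $K_j(\lambda)\subset\mathbb R^m$ be the open set of values of $a_j$ for which $j\in S(\lambda)$. A minimizer always means a global minimizer, and its residual is $r=y-Ax$.

**Lemma 1.** *Let $R$ be admissible.*

*(a) $R$ is nondecreasing in each $|x_j|$ within an orthant. The infima $\varphi$ and $\varphi_j$ are attained, and $|S(\lambda)|\le m$.*

*(b) Residual norms of minimizers are at most $\|y\|$ and are nonincreasing in $\lambda$.*

*(c) Let $x$ minimize $f_\tau$ with $x_j=t\ne0$, and obtain $x'$ by replacing $t$ with $t'$, where $tt'\ge0$. Then*
$$f_\tau(x')\le f_\tau(x)+\tfrac12(t'-t)^2\|a_j\|^2.$$

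*(d) For $\sigma$-perturbed data, almost surely the following holds for almost every $\lambda$. The residual $r(\lambda)$ is unique, as is the residual of each problem restricted to $x_j=0$. If $r(\lambda)\neq0$, the minimizer is unique and has support $S(\lambda)$.*

**Proof.** (a) A nonnegative concave function on a half-line is nondecreasing away from the endpoint. This gives the first claim.

Suppose the columns in the support of $x$ are dependent. Move $x$ along a null vector on this support, staying in its orthant. By concavity and nonnegativity, $R$ is at most $R(x)$ at some finite endpoint, and the support is smaller there. So it suffices to minimize over independent supports. On each of them $f_\tau$ is coercive and lower semicontinuous. Finally, $S(\lambda)$ lies in the support of every minimizer.

(b) Compare with $x=0$ for the first claim. For the second, combine the optimality inequalities at two parameters.

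(c) The function $t'\mapsto f_\tau(x')-\frac12(t'-t)^2\|a_j\|^2$ is concave on the half-line. It has a supergradient at the interior point $t$, and minimality of $x$ forces this supergradient to be zero.

(d) The function
$$\psi(y,\tau)=\tfrac12\|y\|^2-\varphi(\tau)=\max_x\big(\langle y,Ax\rangle-\tfrac12\|Ax\|^2-\tau R(x)\big)\tag{3}$$
is convex, and every minimizer gives a subgradient $(Ax,-R(x))$. Hence the residual is unique for almost every $(y,\tau)$. The same argument applies with $x_j=0$.

Suppose a minimizer has $r\ne0$ and $x_j=t\ne0$, but $j\notin S(\lambda)$. Then $a_j\notin K_j(\lambda)$, while $a_j$ is on the boundary of the ball
$$\{a:\|r-t(a-a_j)\|<\|r\|\}\subset K_j(\lambda).$$
By the Lebesgue density theorem, such points form a null set. Given $y$ and the other columns, $a_j$ has a density. So almost surely, for almost every $\lambda$ with $r(\lambda)\ne0$, all minimizers have support $S(\lambda)$. By the proof of (a) this support is independent, and the common residual then determines $x$. □

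**Definition 3.** $N(\lambda_1,\lambda_2)$ is the total number of times an index enters or leaves $S(\lambda)$ on $(\lambda_1,\lambda_2)$, ignoring null sets of $\lambda$. That is, it is the sum over $j$ of the essential variations of $\mathbf 1\{j\in S(\lambda)\}$. The number $N_\epsilon(\lambda_1,\lambda_2)$ is the same count on the subinterval where $\|r(\lambda)\|\ge\epsilon$.

The next lemma adapts Kneser's argument for parallel sets [15] and Nazarov's argument for Gaussian perimeter [16].

**Lemma 2.** *Let $\gamma$ be the law $\mathcal N(\hat a,s^2I_m)$, let $K$ be open, and let $0<w\le1$. For an open ball $B$ of radius $\rho$, put*
$$\omega(B)=\frac1s+\frac m\rho+\frac{\operatorname{dist}(\hat a,B)}{s^2}.$$
*Let $K^w$ be the set of $a$ such that $\operatorname{dist}(a,B)\,\omega(B)<w$ for some open ball $B\subset K$. If $Z$ is a Borel set and $Z'$ is its open $2s$-neighborhood, then*
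$$\gamma\big(Z\cap(K^w\setminus K)\big)\le Cw\,\gamma(K\cap Z').$$

**Proof.** The set $K^w$ is a union of enlarged open balls. By the Lindelöf property and monotone convergence, it suffices to treat finitely many balls $B_i$, with centers $z_i$ and radii $\rho_i$. Write $\omega_i=\omega(B_i)$.

Assign each point $a$ to the first index maximizing $\rho_i+w/\omega_i-\|a-z_i\|$. By the triangle inequality, the cell of $i$ is star-shaped about $z_i$. If a point of this cell lies in the enlarged union but outside $K$, its distance from $z_i$ belongs to $[\rho_i,\rho_i+w/\omega_i)$.

On a ray $z_i+tv$ with $\|v\|=1$, the polar density of $\gamma$ is proportional to
$$t^{m-1}\exp\big(-\|z_i+tv-\hat a\|^2/(2s^2)\big).$$
For $t\ge\rho_i-1/(2\omega_i)$, its logarithmic derivative is at most
$$\frac{2m}{\rho_i}+\frac{\|z_i-\hat a\|-t}{s^2}\le2\omega_i.$$
So the mass of $[\rho_i,\rho_i+w/\omega_i)$ is at most $2e^3w$ times the mass of $[\rho_i-1/(2\omega_i),\rho_i)$. If the outer segment contains a point of $Z$ in the cell, then the inner segment lies in the cell and in $K\cap Z'$. Integrate over the rays and sum over the disjoint cells. □

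## 3 Main result

**Theorem 1.** *Let $R$ be admissible and let the data be $\sigma$-perturbed. For all $0<\lambda_1<\lambda_2$ and $0<\epsilon\le1$,*
$$\mathbb E\,N_\epsilon(\lambda_1,\lambda_2)\le C\,\frac{m\log n}{\sigma}\,\log\frac{2\lambda_2}{\lambda_1\epsilon}.\tag{4}$$

**Proof.** We use $u=\log\lambda$ as the parameter and write $S(u)$, $r(u)$ and $K_j(u)$. Put $I=(\log\lambda_1,\log\lambda_2)$ and
$$\mathcal L=\log\frac{2\lambda_2}{\lambda_1\epsilon},\qquad H=\log\Big(1+\frac{\|y\|^2}{\epsilon^2}\Big),\qquad W=1+\|g_0\|+\max_{|J|\le m}\|G_J\|.$$
By Gaussian concentration and a union bound, the $L^4$ norms of $\|y\|$, $H$ and $W$ are at most $C$, $C\mathcal L$ and $C\sqrt{m\log n}$, respectively.

**Step 1: reduction to exits.** For $0<\delta<1$, say that $j$ *exits at $u$* if $j\in S(u)\setminus S(u+\delta)$ and $\|r(u)\|\ge\epsilon$. Essential variation is the limit of the $L^1$ norms of difference quotients. Moreover,
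$$|S(u)\triangle S(u+\delta)|=2|S(u)\setminus S(u+\delta)|+|S(u+\delta)|-|S(u)|.$$
The last difference telescopes under integration, so
$$N_\epsilon(\lambda_1,\lambda_2)\le m+2\liminf_{\delta\to0}\frac1\delta\int_I\#\{j\text{ exiting at }u\}\,du.\tag{5}$$
By Lemma 1(d), we may assume that all residuals at $u$ and $u+\delta$ are unique.

**Step 2: a maximal function.** Let $Q(u)=\|r(u)\|^2$, and let $Q_j(u)$ be the same quantity for the problem with $x_j=0$. Define the measures
$$\mu=-d\log(Q+\epsilon^2),\qquad \mu_j=-d\log(Q_j+\epsilon^2)$$
on $\mathbb R$. They are nonnegative and have mass at most $H$.

Let $M\mu(u)$ be the supremum of $\mu(J)/|J|$ over nondegenerate compact intervals $J\ni u$. The Hardy–Littlewood inequality states that $|\{M\mu>t\}|\le C\mu(\mathbb R)/t$. Integrating over $t\ge1$ gives, for any finite measure and any Borel set $E$,
$$\int_E(M\mu)^\theta\,du\le C\big(|E|+\mu(\mathbb R)\big),\qquad\theta\in\{\tfrac12,\tfrac34\}.\tag{6}$$
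Put $\Theta_j=1+M\mu_j$, and let $E_j$ be the open set $\{u:j\in S(u)\}$. We claim that, for every bounded interval $J$,
$$\sum_j\int_J\Big(\mathbf 1_{E_j}+\frac1n\Big)\sqrt{\Theta_j}\,du\le Cm(|J|+H).\tag{7}$$

Outside $E_j$, the function $\varphi_j$ touches $\varphi$ from above. Since $Q=2(\varphi-\tau\varphi')$ and $Q_j=2(\varphi_j-\tau\varphi_j')$, comparing one-sided derivatives gives
$$Q(u+)\le Q_j(u+)\le Q_j(u-)\le Q(u-)\qquad(u\notin E_j).$$
Hence $\mu_j[u_1,u_2]\le\mu[u_1,u_2]$ whenever both endpoints lie outside $E_j$. Applying this to the first and last points of a compact interval that lie outside $E_j$, we obtain
$$M\mu_j\le M\mu+M(\mu_j|_{E_j}).$$

Also, the $\mu_j$-mass of a bounded component of $E_j$ is at most the $\mu$-mass of its closure. Since $|S(u)|\le m$, each point lies in at most $2m$ such closures, counted over all $j$. For the same reason, at most $2m$ components are unbounded. Therefore $\sum_j\mu_j(E_j)\le4mH$. Together with $\sum_j\mathbf 1_{E_j}\le m$ and (6), this proves (7).

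**Step 3: an exiting column is close to a ball in $K_j$.** Suppose $j$ exits at $u$. Write
$$r=r(u),\qquad r_+=r(u+\delta),\qquad \eta=1-\frac{\|r_+\|^2}{\|r\|^2},\qquad\Theta=\Theta_j(u+\delta).$$
Suppose $\|a_j\|\le L$ and $\delta\sqrt\Theta\le c$, with $c$ small. We claim that $K_j(u+\delta)$ contains a ball $B$ of radius $\rho$ such that $D=\operatorname{dist}(a_j,B)$ satisfies
$$D\le C\delta L\sqrt\Theta,\qquad \frac D\rho\le C(\delta\eta+\delta^2\Theta).\tag{8}$$
Moreover, the unit vector from $a_j$ to the center of $B$ is within $C\delta\sqrt\Theta$ of $\pm r/\|r\|$.

Let $x$ be a minimizer at $u$, with $t=x_j\ne0$. Let $x_+$ be a minimizer at $u+\delta$ whose $j$th entry is zero. Put $\tau=e^{-u}$ and $\tau_+=\tau e^{-\delta}$. Choose $t'$ with the sign of $t$, and $h$, by
$$|t'|=|t|+\frac{\delta\|r\|\sqrt\Theta}{L},\qquad h=\frac{|t'|L}{\|r\|\sqrt\Theta}\ge\delta.$$
We first show that $P=\tau_+(R(x_+)-R(x))$ satisfies
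$$P\le C\|r\|^2\min\{\eta,\,h\Theta\}.\tag{9}$$
Optimality of $x_+$ gives $P\le\eta\|r\|^2/2$. This proves (9) if $h\Theta\ge1/2$.

Suppose $h\Theta<1/2$. Let $x_-$ minimize the problem with $x_j=0$ at $u-h$, with residual $r_-$. Let $x^\circ$ be $x$ with its $j$th entry set to zero. Lemma 1(c) and optimality give
$$f_\tau(x^\circ)\le f_\tau(x_-)+\tfrac12t^2L^2,\qquad f_{\tau e^h}(x_-)\le f_{\tau e^h}(x^\circ).$$
Adding these yields $\tau(e^h-1)(R(x_-)-R(x^\circ))\le t^2L^2/2$. Since $R(x^\circ)\le R(x)$,
$$\tau_+(R(x_-)-R(x))\le\frac{t^2L^2}{2h}\le\tfrac12h\Theta\|r\|^2.$$
On the other hand, $\mu_j[u-h,u+\delta]\le2h\Theta$. Optimality of $x_+$ therefore gives
$$\tau_+(R(x_+)-R(x_-))\le\tfrac12(\|r_-\|^2-\|r_+\|^2)\le\tfrac12(\|r_+\|^2+\epsilon^2)(e^{2h\Theta}-1)\le4h\Theta\|r\|^2.$$
The sum of the last two estimates proves (9).

Now let $x'$ be $x$ with $t$ replaced by $t'$. Its residual $r'$ satisfies $\|r'-r\|\le\delta\sqrt\Theta\|r\|$. Put $\zeta=f_{\tau_+}(x')-\varphi_j(\tau_+)$, which is nonnegative because $j\notin S(u+\delta)$. By Lemma 1(c) and $R(x')\ge R(x)$,
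$$\zeta=f_\tau(x')-f_\tau(x_+)+(\tau-\tau_+)(R(x_+)-R(x'))\le\tfrac12\delta^2\Theta\|r\|^2+(e^\delta-1)P.$$
Using (9) and $\delta\le h$, we get
$$\zeta\le C\delta|t'|L\|r\|\sqrt\Theta,\qquad \zeta\le C(\delta\eta+\delta^2\Theta)\|r\|^2\le\tfrac14\|r'\|^2.\tag{10}$$
The set
$$B=\big\{a:\ \tau_+R(x')+\tfrac12\|r'-t'(a-a_j)\|^2<\varphi_j(\tau_+)\big\}$$
lies in $K_j(u+\delta)$. It is the ball with center $a_j+r'/t'$ and radius $\rho=\sqrt{\|r'\|^2-2\zeta}/|t'|$. Thus $D\le2\zeta/(|t'|\|r'\|)$, and (10) proves the claim.

**Step 4: variation of the residual.** Let $|Dr|$ be the variation measure of $u\mapsto r(u)$. Put $Q^*(u)=Q(u-)$ and $I'=I+[0,1]$. We claim that
$$\mathbb E\Big[W\int_{I'}\frac{d|Dr|}{\sqrt{Q^*+\epsilon^2}}\Big]\le\frac{C\sqrt{m\log n}}{\sigma}\,\mathcal L.\tag{11}$$

Fix $A$. The distributional Hessian of the convex function $\psi$ in (3) is a positive semidefinite matrix of Radon measures. Hence, for every positive Borel function $\beta$,
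$$|\partial_\tau\nabla_y\psi|\le\frac\beta2\,\Delta_y\psi+\frac1{2\beta}\,\partial_\tau^2\psi$$
as measures. Taking $\beta=\sigma\sqrt{Q^*+\epsilon^2}/\tau$ gives
$$\frac{|\partial_\tau\nabla_y\psi|}{\sqrt{Q^*+\epsilon^2}}\le\frac{\sigma}{2\tau}\Delta_y\psi+\frac{\tau\,\partial_\tau^2\psi}{2\sigma(Q^*+\epsilon^2)}.\tag{12}$$
The directional variation of a BV function is the integral of its variations along parallel lines [17, Section 3.11]. On almost every line with $y$ fixed, we have $\nabla_y\psi=y-r$ and $\tau\partial_\tau^2\psi=\frac12|dQ|$. Moreover, $\int|dQ|/(Q^*+\epsilon^2)\le H$.

Let $p(y)$ be the density of $y$ given $A$. Integrate (12) against $Wp$ over $u\in I'$. The last term contributes at most $\mathbb E[WH\mid A]/(4\sigma)$. In the other term, integrate by parts in $y$ and use
$$\|\nabla_y\psi\|\le2\|y\|,\qquad \|\nabla_y(Wp)\|\le(1+W\|g_0\|)\,p/\sigma.$$
This term contributes at most $|I'|\,\mathbb E[\|y\|(1+W\|g_0\|)\mid A]$. Since $\sqrt m\le1/\sigma$, taking expectations proves (11).

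**Step 5: counting exits.** Let $b_j=(x_0)_j$, and let $\mathcal F_j$ be generated by $y$ and the columns other than $a_j$. Then $a_j=\hat a_j+s_j\tilde g_j$, where
$$\tilde g_j=\frac{g_j-b_jg_0}{\sqrt{1+b_j^2}},\qquad s_j=\frac{\sigma}{\sqrt{1+b_j^2}},\qquad \hat a_j=\bar a_j+\frac{\sigma b_j(b_jg_j+g_0)}{1+b_j^2}.$$
The vector $\tilde g_j$ is standard Gaussian and independent of $\mathcal F_j$. The objects $\hat a_j$, $\Theta_j$ and $K_j$ are $\mathcal F_j$-measurable. Also $\sigma/\sqrt2\le s_j\le\sigma$ and $\|\hat a_j\|\le1+\sigma W$.

We divide the exits into three types and bound their contributions to $\delta^{-1}\int_I$ in (5).

*Type 1: $\eta>m^{-1/2}$.* Since $\|r\|\ge\epsilon$, we have $\mu[u,u+\delta]\ge\eta/2$. At most $m$ indices exit at $u$. The contribution is therefore at most $2m^{3/2}H\le2mH/\sigma$.

For the remaining types $r_+\ne0$. Put $\nu=r/\|r\|$ and $\nu_+=r_+/\|r_+\|$.

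*Type 2: $\eta\le m^{-1/2}$ and $|\langle\tilde g_j,\nu-\nu_+\rangle|>1$.* The number of these indices is at most
$$\sum_{j\in S(u)}|\langle\tilde g_j,\nu-\nu_+\rangle|\le\sqrt m\,W\,\frac{2\|r-r_+\|}{\|r\|}\le3\sqrt m\,W\int_{(u,u+\delta)}\frac{d|Dr|}{\sqrt{Q^*+\epsilon^2}}.$$
By (11), the expected contribution is at most $Cm\sqrt{\log n}\,\mathcal L/\sigma$.

*Type 3: all other exits.* Condition on $\mathcal F_j$. At an exit, $\nu_+$ equals the unit residual $\nu_j$ of the problem with $x_j=0$ at $u+\delta$, and $\nu_j$ is $\mathcal F_j$-measurable. Put $\ell_0=\lceil C_0\sqrt{\log n}\rceil$. Let $\ell$ be the least integer with
$$\ell\ge\ell_0,\qquad\|\tilde g_j\|\le\sqrt m+\ell,\qquad|\langle\tilde g_j,\nu_j\rangle|\le\ell.$$
Then $\|a_j\|\le L:=\|\hat a_j\|+2\ell$. Define
$$w_\ell=C_1\,\delta\,\ell L\sqrt\Theta/\sigma,$$
where $C_0$ and $C_1$ are large absolute constants.

Suppose $w_\ell\le1$. Then $\delta\sqrt\Theta\le\sigma/C_1$, so Step 3 applies, and $D\le s_j$. The unit vector $v$ from $a_j$ to the center of $B$ satisfies
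$$|\langle\tilde g_j,v\rangle|\le\ell+1+C\delta\sqrt\Theta\,\|\tilde g_j\|\le C\ell.$$
The center of $B$ is $\hat a_j+s_j\tilde g_j+(\rho+D)v$. Expanding its squared distance from $\hat a_j$ gives
$$\operatorname{dist}(\hat a_j,B)\le D+s_j|\langle\tilde g_j,v\rangle|+\frac{s_j^2\|\tilde g_j\|^2}{2\rho}.$$
Thus $\omega(B)\le C(\ell/\sigma+\ell^2m/\rho)$. By (8), $\eta\le m^{-1/2}$ and $m\sigma^2\le1$,
$$D\,\omega(B)\le\frac{C\delta\ell L\sqrt\Theta}{\sigma}+C\ell^2\big(\delta\sqrt m+m\delta^2\Theta\big)<w_\ell.$$
Hence $a_j\in K^{w_\ell}\setminus K$, where $K=K_j(u+\delta)$.

Apply Lemma 2 to each level set of $\ell$. For $\ell>\ell_0$, the $2s_j$-neighborhood of the level set has conditional probability at most $3e^{-(\ell-3)^2/2}$. So this level contributes at most $Cw_\ell e^{-(\ell-3)^2/2}$, a bound that holds trivially if $w_\ell>1$. For $\ell=\ell_0$ and $w_{\ell_0}>1$, we use the trivial bound $w_{\ell_0}^{3/2}$. Since $w_\ell\le\ell^2w_{\ell_0}$, summing over $\ell$ gives
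$$\mathbb P(j\text{ has a type 3 exit at }u\mid\mathcal F_j)\le Cw_{\ell_0}\Big(\mathbb P\big(j\in S(u+\delta)\mid\mathcal F_j\big)+\frac1n\Big)+w_{\ell_0}^{3/2}.$$
Sum over $j$, integrate over $I$ and divide by $\delta$. By (6) with $\theta=3/4$, the expected contribution of the last term tends to zero with $\delta$. By (7), the rest is at most
$$\frac{C\ell_0m}{\sigma}\,\mathbb E\big[(\ell_0+\sigma W)(|I|+H)\big]\le\frac{Cm\log n}{\sigma}\,\mathcal L.$$
Adding the three types and applying Fatou's lemma in (5) proves (4). □

**Remark 1.** The theorem covers the Gaussian sensing model used in [3]. Let $A$ have independent $\mathcal N(0,1/m)$ entries and let $y=Ax_0+\sigma g_0$, where $\|x_0\|\le1$, $\sigma\le m^{-1/2}$ and $\log n\le m$. Write $A=\bar A+\sigma G$ with $\bar A$ Gaussian and independent of $G$. Condition on $\bar A$ and divide the data by $\max\{1,\|\bar Ax_0\|,\max_j\|\bar a_j\|\}$. This factor has bounded moments, so (4) holds with another absolute constant.

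## 4 Selection of parameter λ

If the path makes $N$ changes, then the values of $\log\lambda$ within $\delta$ of a change have measure at most $2\delta N$. A bound on $N$ therefore tells us how fine a geometric grid is enough to represent most parameters. We first remove the restrictions on $\lambda$ and on the residual for model (1). We then show that a concave model can change as often as Theorem 1 allows, up to logarithms.

### 4.1 The whole path of ℓ₁₋₂-minimization

**Theorem 2.** *Consider model (1) with $\sigma$-perturbed data, and let $0<p<1$. Almost surely the minimizer is unique for almost every $\lambda$. Moreover:*

*(i) For each $\Lambda\ge1$, with probability at least $1-p$,*
$$N(0,\Lambda)\le C\,\frac{m\log n}{\sigma p}\,\log\frac{\Lambda n}{\sigma p}.$$

*(ii) With probability at least $1-p$, all minimizers for all $\lambda\ge(n^m/(\sigma p))^{C}$ have one and the same support, and*
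$$N(0,\infty)\le C\,\frac{m\log n}{\sigma p}\Big(m\log n+\log\frac1{\sigma p}\Big).$$

**Proof.** Suppose a minimizer has at least two nonzero entries, and let $x_j$ be one of least modulus. Differentiating in $x_j$ gives
$$\lambda|\langle a_j,r\rangle|=1-\frac{|x_j|}{\|x\|}>\frac14.\tag{13}$$
If a minimizer has at most one nonzero entry, then $\|r\|\ge\min_j\operatorname{dist}(y,\mathbb Ra_j)$, which is positive almost surely. So the residual never vanishes, and Lemma 1(d) gives uniqueness.

(i) Given $A$, each one-dimensional orthogonal projection of $y$ has density at most $1/\sigma$. So with probability at least $1-p/2$,
$$\|y\|,\ \max_j\|a_j\|\le L:=Cn/p,\qquad \min_j\operatorname{dist}(y,\mathbb Ra_j)\ge c\sigma p/n.$$
On this event, (13) shows that for $\lambda\le1/(4L^2)$ the minimizers are the best 1-sparse fits to $y$. These do not depend on $\lambda$. For $\lambda\le\Lambda$, the residual norm is at least $\epsilon=\min\{1/(4\Lambda L),c\sigma p/n\}$. Apply Theorem 1 on $(1/(8L^2),\Lambda)$, followed by Markov's inequality.

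(ii) Put $Z=Cn^{2m}/(\sigma p)$ with $C$ large. For an $m\times m$ matrix $A_T$ with arbitrary mean and independent Gaussian entries of variance $\sigma^2$, it is known that $\mathbb P(\|A_T^{-1}\|\ge t)\le2.35\sqrt m/(\sigma t)$ [18]. By a union bound, there is an event $\mathcal E$ of probability at least $1-p/4$ on which
$$\|y\|,\ \|a_j\|\le Z,\qquad \|A_T^{-1}\|\le Z,\qquad \operatorname{dist}(y,\operatorname{span}A_J)\ge Z^{-1}$$
for all $j$, all $|T|=m$ and all $|J|=m-1$. Let $x^T$ be the solution of $Ax=y$ supported on $T$. On $\mathcal E$, we have $\|x^T\|\le Z^2$ and $|x^T_j|\ge Z^{-2}$ for $j\in T$.

We next separate the values $R(x^T)$. Fix $T\ne T'$ and $j\in T\setminus T'$, and let
$$\mathcal B=\mathcal E\cap\{|R(x^T)-R(x^{T'})|\le Z^{-17}\}.$$
Multiply $a_j$ by $e^t$, keeping $y$ and the other columns fixed. This divides $x_j^T$ by $e^t$, so $R(x^T)$ decreases, while $x^{T'}$ is unchanged. Starting from $\mathcal E$, the rate of decrease for $0\le t\le1$ is
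$$|x_j^T|\big(1-|x_j^T|/\|x^T\|\big)\ge Z^{-10}/6.$$
Hence the images of $\mathcal B$ for $t=iZ^{-6}$, $0\le i<\lceil Z^2\rceil$, are disjoint.

Given $\mathcal F_j$, such a dilation changes the Gaussian law of $a_j$ by at most $Ct(\sqrt m+\|\hat a_j\|/\sigma)$ in total variation. The expectation of this bound is at most $Ct/\sigma$. Therefore
$$\mathbb P(\mathcal B)\le Z^{-2}+CZ^{-4}/\sigma\le2Z^{-2}.$$
After a union bound over the pairs, with probability at least $1-p/2$ the event $\mathcal E$ holds and the values $R(x^T)$ differ pairwise by more than $Z^{-17}$. Let $T_*$ give the smallest value.

Now let $\lambda\ge Z^{50}$ and let $x$ be a minimizer. Comparison with $x^{T_*}$ gives $R(x)\le R(x^{T_*})$ and $\|r\|\le Z^{-23}$. In particular $Ax\ne0$. The columns in the support of $x$ are independent, because $R$ is strictly concave near $x$ along any null vector on this support. Since $\|r\|<Z^{-1}$, the support $T$ has exactly $m$ elements. Then $\|x-x^T\|\le Z\|r\|$, and
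$$R(x^T)\le R(x^{T_*})+2\sqrt m\,Z^{-22}<R(x^{T_*})+Z^{-17}.$$
Thus $T=T_*$. Finally, apply (i) with $\Lambda=2Z^{50}$ and with $p/2$ in place of $p$. □

### 4.2 Sharpness of the bound

For $\sigma=m^{-1/2}$ and polynomial $n$, $\lambda_2/\lambda_1$ and $1/\epsilon$, Theorem 1 gives $O(m^{3/2}\log^2m)$. The exponent $3/2$ cannot be lowered for the admissible class. The proof uses a truncated second moment; related calculations for binary coefficients appear in [19].

**Theorem 3.** *Let $R=\|\cdot\|_0$, $n=m^{100}$ and $\sigma=m^{-1/2}$, and let $\bar A$, $x_0$ and $\bar y$ be zero. There are $\lambda_1<\lambda_2\le m^C\lambda_1$ and $\epsilon=m^{-C}$ such that, with probability tending to one as $m\to\infty$,*
$$N_\epsilon(\lambda_1,\lambda_2)\ge c\,m^{3/2}.$$

**Proof.** With probability tending to one, $\|y\|^2\in[1/2,2]$. Condition on $y$ and normalize it to unit length. This changes $\lambda$ by a factor of at most two.

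For $|S|=k$, the variable $X_S=\operatorname{dist}(y,\operatorname{span}A_S)^2$ has law $\mathrm{Beta}(\alpha_k,k/2)$, where $\alpha_k=(m-k)/2$. Let $P_k$ be its distribution function. We consider $k\in[m/4,3m/4]$. The beta density gives
$$P_k(tx)\le t^{\alpha_k}P_k(x)\quad(t\ge1),\qquad P_k(x)=\frac{(1+o(1))\,x^{\alpha_k}}{\alpha_k\mathrm B(\alpha_k,k/2)}\quad(x\le m^{-2}).\tag{14}$$
Using the gamma function for real $k$, define
$$\chi(k)=\frac1{\alpha_k}\log\frac{\binom nk}{\alpha_k\mathrm B(\alpha_k,k/2)},\qquad x_k^\pm=e^{-\chi(k)}m^{\pm3/\alpha_k}.$$
The logarithm in the definition of $\chi$ equals $k\log(n/m)+O(m)$. Its first derivative is $\log(n/m)+O(1)$ and its second derivative is $O(1/m)$. So for large $m$,
$$60\log m\le\chi\le C\log m,\qquad \chi'\asymp\frac{\log m}m,\qquad|\chi''|\le\frac{C\log m}{m^2}.\tag{15}$$
By (14), the expected number of $k$-sets with $X_S\le x_k^\pm$ is $(1+o(1))m^{\pm3}$.

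*Truncation.* Call a $k$-set $S$ *regular* if $X_J\ge m^{-40|J|/k}$ for every $J\subsetneq S$. Given $\operatorname{span}A_S$, the span of $l$ fixed columns of $A_S$ is a uniformly distributed subspace of it. So for $|J|=l$ with $0<l<k$, the variable $X_J$ conditionally dominates a $\mathrm{Beta}((k-l)/2,l/2)$ variable $Y$.

With $i=\min\{l,k-l\}$, the beta density gives $\mathbb P(Y\le x)\le k^ix^{(k-l)/2}$. For $l=1$, this follows by comparison with second parameter $1$. There are at most $k^i$ subsets of size $l$. Therefore
$$\mathbb P(S\text{ is not regular}\mid X_S)\le2\sum_{i\ge1}m^{2i-10i}\le3m^{-8}.\tag{16}$$

*Pairs.* Call $S$ a *candidate* if $k=|S|\in[m/4,3m/4]$, $S$ is regular, and $X_S\le x_k^+$. No candidate properly contains another, since $x_k^+<m^{-40}$.

Fix $A_S$ such that $S$ is a candidate. Let $S'$ have size $k'\in[m/4,3m/4]$, with neither set containing the other, and let $J=S\cap S'$ have size $l\ge1$. Then $X_{S'}/X_J$ has law $\mathrm{Beta}(\alpha_{k'},(k'-l)/2)$, which dominates $\mathrm{Beta}(\alpha_{k'},k'/2)$. By (14) and regularity,
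$$\mathbb P(X_{S'}\le x_{k'}^+\mid A_S)\le X_J^{-\alpha_{k'}}P_{k'}(x_{k'}^+)\le m^{60l}P_{k'}(x_{k'}^+).$$
At most a fraction $(m^2/n)^l$ of all $k'$-sets meet $S$ in $l$ elements. Hence the expected number of pairs of distinct intersecting candidates is at most
$$Cm^8\sum_{l\ge1}(m^{62}/n)^l=O(m^{-30}).$$

Disjoint sets give independent events. So the number of candidates of size $k$ has mean $(1+o(1))m^3$ and variance $O(m^3)$. Apply Chebyshev's inequality, (16), and the first moment at $x_k^-$. With probability tending to one, the following holds for all integers $k\in[m/4,3m/4]$:
$$X^{(k)}:=\min_{|S|=k}X_S=e^{-\chi(k)}\Big(1+O\Big(\frac{\log m}m\Big)\Big),\tag{17}$$
and the minimizing sets of different sizes are pairwise disjoint.

*The path.* A minimizer of (2) is supported on a best $k$-set, where $k$ minimizes $k+\lambda X^{(k)}/2$. For real $\kappa\in[0.4m,0.6m]$, put
$$\lambda(\kappa)=\frac{2e^{\chi(\kappa)}}{\chi'(\kappa)},\qquad \Phi(k)=k+\frac{e^{\chi(\kappa)-\chi(k)}}{\chi'(\kappa)}.$$
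By (15), $\lambda(\kappa)$ is strictly increasing and $\Phi$ is convex. Moreover, $\Phi'(\kappa)=0$, and $\Phi''\ge c(\log m)/m$ for $|k-\kappa|\le m/\log m$.

Taking $k$ to be the integer nearest $\kappa$ shows that the optimal value at $\lambda(\kappa)$ is at most $\Phi(\kappa)+O(1)=\kappa+o(m)$. This excludes $k>3m/4$. It also excludes $k<m/4$, since then $X^{(k)}\ge X^{(\lceil m/4\rceil)}$ and the residual term exceeds $m$. For the optimal $k$, (17) therefore gives $\Phi(k)\le\Phi(\kappa)+O(\log m)$. By convexity, $|k-\kappa|\le C\sqrt m$.

As $\kappa$ runs through $[0.4m,0.6m]$, the path thus visits at least $c\sqrt m$ different sizes, each on an interval of $\lambda$ of positive length. The corresponding supports are disjoint and have at least $m/4$ elements each. This gives at least $cm^{3/2}$ changes. By (15) and (17), these values of $\lambda$ span a factor of at most $m^C$, and the residual norms are at least $m^{-C}$. □

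## 5 Conclusion

Under Gaussian perturbation of normalized data, concavity on orthants is enough to bound the support changes of a global minimizer. On polynomial ranges of $\lambda$ and of the residual, the expected number is $O(m/\sigma)$ up to logarithms. The ℓ₀ model shows that this order is optimal for the class at $\sigma=m^{-1/2}$. For unrestricted ℓ₁₋₂-minimization, the support saturates and the whole path has polynomial size in probability.

These results count supports and do not give an efficient way to compute global minimizers. We have not shown that (4) is sharp for smaller $\sigma$, or for ℓ₁₋₂ itself. The saturation value in Theorem 2 is exponentially large. A polynomial value would remove the extra factor $m$ from the bound on the whole path.

## References

[1] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[2] P. Yin, Y. Lou, Q. He, J. Xin. Minimization of ℓ₁₋₂ for compressed sensing. SIAM Journal on Scientific Computing, 2015, 37(1):A536–A563.

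[3] S. Xie. k-sparse signal recovery via unrestricted ℓ₁₋₂-minimization. Preprint.

[4] Y. Hu, H. Wang, X. Yang. ℓ₁₋₂ regularization for sparse optimization: consistency and global convergence. arXiv:2603.02682, 2026.

[5] B. Efron, T. Hastie, I. Johnstone, R. Tibshirani. Least angle regression. Annals of Statistics, 2004, 32(2):407–499.

[6] J. Mairal, B. Yu. Complexity analysis of the Lasso regularization path. ICML, 2012. arXiv:1205.0079.

[7] Y. Li, Y. Singer. The well tempered Lasso. ICML, 2018. arXiv:1806.03190.

[8] D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. Journal of the ACM, 2004, 51(3):385–463.

[9] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.

[10] Y. Ouyang, K. Yates. On the hardness of the L₁−L₂ regularization problem. arXiv:2411.03216, 2024.

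[11] M. Yukawa, S. Amari. ℓ_p-regularized least squares (0<p<1) and critical path. arXiv:1304.6591, 2013.

[12] C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. Annals of Statistics, 2010, 38(2):894–942.

[13] R. Beier, B. Vöcking. Random knapsack in expected polynomial time. Journal of Computer and System Sciences, 2004, 69(3):306–329.

[14] H. Tran, C. Webster. A class of null space conditions for sparse recovery via nonconvex, non-separable minimizations. Results in Applied Mathematics, 2019, 3:100011.

[15] M. Kneser. Über den Rand von Parallelkörpern. Mathematische Nachrichten, 1951, 5:241–251.

[16] F. Nazarov. On the maximal perimeter of a convex set in ℝⁿ with respect to a Gaussian measure. Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics 1807, 2003:169–187.

[17] L. Ambrosio, N. Fusco, D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

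[18] A. Sankar, D. A. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. SIAM Journal on Matrix Analysis and Applications, 2006, 28(2):446–476.

[19] D. Gamarnik, I. Zadik. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. Annals of Statistics, 2022, 50(2):880–903.
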